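# A Short Convergence Proof for Nonsmooth Saddle-Point Dynamics with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives an elementary proof of the point-wise convergence theorems stated by Niederländer and Cortés for two augmented Lagrangian flows, one penalized and one projected. The setting is a finite-dimensional convex program that has real-valued, possibly nonsmooth data, attains its minimum, and satisfies Slater's condition. For the penalized flow, the penalty parameter must exceed the $\ell_\infty$-norm of an optimal inequality multiplier. We derive both theorems from one differential inequality for a family of quadratic functions. Tested at a minimizer, the inequality shows that the multiplier eventually moves slowly. Tested at any other point, it shows that the multiplier cannot linger near a non-optimal value. The proof uses no invariance principle, no well-posedness theory, and no nonsmooth chain rule.**

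## I. Introduction

Saddle-point dynamics let a network of agents solve a separable convex program using only local information. Niederländer and Cortés [1] proposed two such dynamics for nonsmooth programs with coupling constraints. One handles the inequality constraints by an exact penalty, and the other by a projection. Their main result, [1, Theorem 5.6], states that every solution of the projected dynamics converges to a primal-dual solution. Its companion, [1, Theorem 5.1], states the same for the penalized dynamics with a large enough penalty. The distance to a saddle point is easily seen to be nonincreasing. The difficulty, in the absence of smoothness and strict convexity, is to show that the multiplier approaches an optimal value. Our aim is to settle this point directly.

*Literature Review.* The dynamics in [1] extend those of [2] for linear programs, and the theorems appear there without proofs. The long version [3] builds a nonsmooth Lyapunov function from the augmented Lagrangian and the distance to the saddle set. It assumes a constraint matrix of full row rank, a bounded solution set, and a larger augmentation weight than [1]. It then treats the projected dynamics by showing that each of its solutions also solves the penalized dynamics for some penalty. An alternative route through an invariance principle for differential inclusions is outlined in [3, Remark 3.4].

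Two other proofs are close to our subject. The work [4] treats the projected dynamics for objectives with locally Lipschitz gradient, using an invariance principle for Carathéodory solutions. The work [5] treats nonsmooth objectives with consensus constraints, using a quadratic and a nonsmooth Lyapunov function together. Related saddle flows are studied through maximal monotone mappings in [6] and through their zero-dissipation sets in [7].

We borrow several ideas. The dissipation inequality at a saddle point is standard, see e.g. [4]. Describing a flow by inequalities against arbitrary test points is the viewpoint of evolution variational inequalities [8]. Combining time averages with slow variation is a Tauberian device familiar from nonlinear ergodic theory [9]. The passage from one optimal cluster point to convergence is the finite-dimensional form of Opial's argument [10], and is also used in [4], [5].

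*Statement of Contributions.* We prove Theorems 5.1 and 5.6 of [1] for solvable convex programs that satisfy Slater's condition. No smoothness, strict convexity, rank, or boundedness assumption is made. The theorems are due to [1], and our contribution is the proof. We attach a shifted quadratic function to each test point, feasible or not, and integrate the resulting inequality over long time windows. To our knowledge, this argument has not been applied to these dynamics before. It replaces both the invariance principle and the nonsmooth Lyapunov function, and it covers the two dynamics at once. Apart from elementary facts, we quote only the classical existence theorem for Lagrange multipliers.

## II. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_\infty$ for the $\ell_\infty$-norm. The symbols $\preceq$ and $\succeq$ denote component-wise inequalities.

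### A. Convex Analysis

For a convex function $q:\mathbb R^n\to\mathbb R$, the subdifferential $\partial q(x)$ consists of all $\pi$ such that $\langle\pi,y-x\rangle\le q(y)-q(x)$ for every $y$. Such a function is continuous, and $\partial q$ agrees with the generalized gradient used in [1].

Let $g:\mathbb R^n\to\mathbb R^m$ have convex components and let $h:\mathbb R^n\to\mathbb R^p$ be affine. *Slater's condition* asks for a point $y$ with $h(y)=0$, $g(y)\preceq0$, and $g_k(y)<0$ for every non-affine $g_k$.

**Theorem 2.1** (Existence of multipliers [11, Theorem 28.2])**.** *Let $q:\mathbb R^n\to\mathbb R$ be convex, let Slater's condition hold, and let $q^*=\inf\{q(y)\mid h(y)=0,\ g(y)\preceq0\}$ be finite. Then there exist $\mu\in\mathbb R^p$ and $\nu\succeq0$ such that $q+\langle\mu,h\rangle+\langle\nu,g\rangle\ge q^*$ on $\mathbb R^n$. The equality constraints, and with them $\mu$, may be absent.*

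### B. Set-Valued and Projected Dynamical Systems

A *solution* of a differential inclusion is a locally absolutely continuous curve that satisfies it for almost all (a.a.) times. For a smooth function $\mathcal V$, the *set-valued Lie derivative* at $z$ is the set of numbers $\langle\nabla\mathcal V(z),w\rangle$, where $w$ ranges over the right-hand side of the inclusion at $z$.

Let $G\subset\mathbb R^n$ be closed and convex. For $x\in G$ and $\xi\in\mathbb R^n$, define
$$\Pi_{T_G}(x,\xi)=\lim_{\delta\searrow0}\frac{x_\delta-x}{\delta},\qquad x_\delta=\operatorname{proj}_G(x+\delta\xi).$$
The operator acts on sets of vectors $\xi$ element by element, and it is the identity when $x\in\operatorname{int}(G)$. The nearest point $x_\delta$ satisfies $\langle x+\delta\xi-x_\delta,\,y-x_\delta\rangle\le0$ for all $y\in G$. Dividing by $\delta$ and letting $\delta\searrow0$ gives
$$\langle\Pi_{T_G}(x,\xi),x-y\rangle\le\langle\xi,x-y\rangle,\qquad\forall y\in G.\tag{1}$$

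## III. Problem Statement

Consider the program
$$f^*=\min\{f(x)\mid h(x)=0,\ g(x)\preceq0\},\tag{2}$$
where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and $h(x)=Ax-b\in\mathbb R^p$. Let $G=\{x\mid g(x)\preceq0\}$, and let $X$ be the set of minimizers. We assume throughout that Slater's condition holds and that $X\ne\emptyset$. The latter is implicit in [1], whose theorems assert convergence to a point of $X$. In [1], the objective is also separable and the constraints are compatible with a graph. These properties matter only for distributed implementation, and we do not need them.

A *dual solution* is a maximizer over $\mathbb R^p\times\mathbb R^m_{\ge0}$ of
$$\phi(\mu,\nu)=\inf_{y\in\mathbb R^n}\{f(y)+\langle\mu,h(y)\rangle+\langle\nu,g(y)\rangle\}.$$
Taking $y\in X$ shows that $\phi\le f^*$, and Theorem 2.1 shows that this bound is attained. Hence $(\mu,\nu)$, with $\nu\succeq0$, is a dual solution if and only if
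$$f(y)+\langle\mu,h(y)\rangle+\langle\nu,g(y)\rangle\ge f^*,\qquad\forall y\in\mathbb R^n.\tag{3}$$
At every $x\in X$, (3) holds with equality and $\langle\nu,g(x)\rangle=0$. The stationarity condition included in [1, (5)] is therefore automatic there.

Let $M$ be the set of $\mu$-components of dual solutions. The goal is to show that each solution of the dynamics of [1] converges to a point of $X\times M$.

## IV. Lagrangian Saddle-Point Characterization

To treat both dynamics together, let $D\subset\mathbb R^n$ be closed, let $\psi:\mathbb R^n\to\mathbb R$ be convex, and set
$$L(x,\mu)=\psi(x)+\langle\mu,h(x)\rangle.$$
We call $(x^*,\mu^*)\in D\times\mathbb R^p$ a *saddle point for $(\psi,D)$* if
$$h(x^*)=0\qquad\text{and}\qquad L(y,\mu^*)\ge\psi(x^*),\quad\forall y\in D.\tag{4}$$
Since $L$ is affine in $\mu$, this is the usual notion of a saddle point of $L$ on $D\times\mathbb R^p$.

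**Lemma 4.1** (Saddle points)**.** *The set of saddle points for $(f,G)$ is $X\times M$.*

*Proof.* If $(x^*,\mu^*)\in X\times M$, then (4) follows from (3), because $\langle\nu,g\rangle\le0$ on $G$. Conversely, suppose (4) holds. Restricting it to feasible $y$ gives $x^*\in X$. Thus $q=f+\langle\mu^*,h\rangle$ has minimum $f^*$ on $G$. Theorem 2.1, applied to $q$ without equality constraints, gives $\nu\succeq0$ such that $(\mu^*,\nu)$ satisfies (3). ∎

## V. Convergence of the Continuous-Time Dynamics

This section first proves convergence for curves that obey a single inequality. It then checks that both dynamics obey it.

### A. A Convergence Criterion

Call $v\in\mathbb R^n$ *admissible for $(\psi,D)$* at $(x,\mu)\in D\times\mathbb R^p$ if
$$\langle v,x-y\rangle\le\psi(y)-\psi(x)+\langle\mu+h(x),\,h(y)-h(x)\rangle,\qquad\forall y\in D.\tag{5}$$
Since $A(y-x)=h(y)-h(x)$, the definition of a subgradient shows that
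$$\text{every }v\in-A^\top(\mu+h(x))-\partial\psi(x)\text{ is admissible.}\tag{6}$$

Fix a saddle point $(x^*,\mu^*)$ and write $\psi^*=\psi(x^*)$. For $x,y\in D$ and $\mu\in\mathbb R^p$, define
$$\mathcal V_y(x,\mu)=\tfrac12\|x-y\|^2+\tfrac12\|\mu-\mu^*-h(y)\|^2,$$
$$e(x)=L(x,\mu^*)-\psi^*+\|h(x)\|^2.$$
The function $\mathcal V_{x^*}$ is half the squared distance to $(x^*,\mu^*)$. The function $e$ is continuous, and (4) gives $e(x)\ge\|h(x)\|^2$ on $D$.

**Lemma 5.1** (Basic inequality)**.** *If $v$ is admissible at $(x,\mu)$, then for all $y\in D$,*
$$\big\langle\nabla\mathcal V_y(x,\mu),(v,h(x))\big\rangle\le L(y,\mu)-\psi^*-e(x).\tag{7}$$

*Proof.* Add $\langle\mu-\mu^*-h(y),h(x)\rangle$ to both sides of (5). On the right, the terms $\langle\mu,h(x)\rangle$ and $\langle h(x),h(y)\rangle$ cancel, leaving $L(y,\mu)-L(x,\mu^*)-\|h(x)\|^2$. ∎

**Proposition 5.2** (Convergence criterion)**.** *Suppose a saddle point $(x^*,\mu^*)$ for $(\psi,D)$ exists. Let $z=(x,\mu):[t_0,+\infty)\to D\times\mathbb R^p$ be locally absolutely continuous, with $\dot x(t)$ admissible at $z(t)$ and $\dot\mu(t)=h(x(t))$ for a.a. $t$. Then the distance from $z(t)$ to each saddle point is nonincreasing, and $z(t)$ converges to a saddle point $(\bar x,\bar\mu)$ with $\psi(\bar x)=\psi^*$.*

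*Proof.* Along $z$, the left side of (7) equals $\frac{d}{dt}\mathcal V_y(z(t))$ for a.a. $t$.

*Step 1: test at $x^*$.* Since $L(x^*,\mu)=\psi^*$, (7) gives $\frac d{dt}\mathcal V_{x^*}(z(t))\le-e(x(t))\le0$. The saddle point was arbitrary, so the first claim follows. Moreover, $z$ is bounded and $\int_{t_0}^\infty e(x(t))\,dt<\infty$. We can therefore choose $t_j\to+\infty$ such that $e(x(t_j))\to0$ and $z(t_j)\to\bar z=(\bar x,\bar\mu)\in D\times\mathbb R^p$. Then $e(\bar x)=0$, which gives $h(\bar x)=0$ and $\psi(\bar x)=\psi^*$.

*Step 2: test at any $y\in D$.* Fix $T>0$. Since $\|\dot\mu\|^2\le e(x)$, the Cauchy–Schwarz inequality yields
$$\max_{t\in[t_j,t_j+T]}\|\mu(t)-\mu(t_j)\|^2\le T\int_{t_j}^\infty e(x(t))\,dt\longrightarrow0.$$
Thus $\mu(t_j+s)\to\bar\mu$ uniformly for $s\in[0,T]$. Integrating (7) and using $\mathcal V_y\ge0$ and $e\ge0$, we obtain
$$0\le\mathcal V_y(z(t_j))+\int_{t_j}^{t_j+T}\big(L(y,\mu(t))-\psi^*\big)\,dt.$$
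Letting $j\to\infty$ gives
$$0\le\mathcal V_y(\bar z)+T\big(L(y,\bar\mu)-\psi^*\big).$$
As $T$ is arbitrary, $L(y,\bar\mu)\ge\psi^*$.

*Step 3: conclusion.* By Steps 1 and 2, $\bar z$ satisfies (4). Hence $\|z(t)-\bar z\|$ is nonincreasing. It tends to zero along $t_j$, so $z(t)\to\bar z$. ∎

### B. Saddle-Point Dynamics

Let $P(x)=\sum_{k=1}^m\max\{0,g_k(x)\}$ and $\kappa\ge0$. The augmented Lagrangian of [1] is
$$\mathcal L^\kappa(x,\mu)=f(x)+\kappa P(x)+\langle\mu,h(x)\rangle+\tfrac12\|h(x)\|^2.$$
Its saddle-point dynamics $(\dot x,\dot\mu)\in(-\partial_x\mathcal L^\kappa,\partial_\mu\mathcal L^\kappa)$ read
$$\dot x\in-A^\top(\mu+h(x))-\partial(f+\kappa P)(x),\qquad\dot\mu=h(x).\tag{8}$$
The next result is [1, Theorem 5.1].

**Theorem 5.3** (Point-wise convergence, penalized dynamics)**.** *Under the assumptions of Section III, let $x^*\in X$, let $(\mu^*,\nu^*)$ be a dual solution, and let $\kappa>\|\nu^*\|_\infty$. Then the set-valued Lie derivative of $\frac12\|x-x^*\|^2+\frac12\|\mu-\mu^*\|^2$ along (8) is contained in $(-\infty,0]$ at every point. Moreover, every solution of (8) on $[t_0,+\infty)$ converges to a point of $X\times M$.*

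*Proof.* Take $\psi=f+\kappa P$ and $D=\mathbb R^n$. Since $\langle\nu^*,g\rangle\le\|\nu^*\|_\infty P$, (3) gives
$$L(y,\mu^*)\ge f^*+(\kappa-\|\nu^*\|_\infty)P(y),\qquad\forall y\in\mathbb R^n.\tag{9}$$
Thus $(x^*,\mu^*)$ is a saddle point for $(\psi,D)$, with $\psi^*=f^*$. By (6), all primal velocities in (8) are admissible. Lemma 5.1 with $y=x^*$ now gives the claim on the Lie derivative.

By Proposition 5.2, each solution converges to a saddle point $(\bar x,\bar\mu)$ with $\psi(\bar x)=f^*$. Setting $y=\bar x$ in (9) gives $P(\bar x)=0$, that is, $\bar x\in G$. Since $\psi=f$ on $G$, the limit is also a saddle point for $(f,G)$. By Lemma 4.1, it lies in $X\times M$. ∎

*Remark* 5.4 (Form of the dynamics)*.* The right-hand side of (8) is upper semi-continuous with compact convex values, so its solutions are the Krasovskii solutions considered in [1]. In the expanded formula [1, (7a)], the penalty sum is printed over the indices with $g_k(x)=0$. To agree with the definition $-\partial_x\mathcal L^\kappa$ given there, it must also include those with $g_k(x)>0$, as (8) does. •

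### C. Projected Saddle-Point-Like Dynamics

Let $F(x,\mu)=-A^\top(\mu+h(x))-\partial f(x)$. The projected dynamics [1, (10)] on $G\times\mathbb R^p$ are
$$\dot x\in\Pi_{T_G}(x,F(x,\mu)),\qquad\dot\mu=h(x).\tag{10}$$
We now obtain the main result, [1, Theorem 5.6], together with stability.

**Theorem 5.5** (Point-wise convergence, projected dynamics)**.** *Under the assumptions of Section III, every solution $(x,\mu):[t_0,+\infty)\to G\times\mathbb R^p$ of (10) converges to a point of $X\times M$. Its distance to each point of $X\times M$ is nonincreasing.*

*Proof.* Take $(\psi,D)=(f,G)$. By Lemma 4.1, the set of saddle points is $X\times M$, which is nonempty by Section III. The elements of $F(x,\mu)$ are admissible by (6), and hence so are their projections by (1). Proposition 5.2 applies. ∎

*Remark* 5.6 (Comparison with earlier proofs)*.* The proofs in [3], [4], [5] also use the decrease of the distance to a saddle point. They differ from ours in how they find an optimal cluster point.

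- The invariance argument of [4] needs solutions issuing from the limit set, invariance of that set, and a further analysis of the motion on it.
- The Lyapunov arguments of [3], [5] differentiate the nonsmooth objective along solutions. They must also balance the result against the quadratic function to obtain both positivity and decrease.

Step 2 replaces this work by one use of the Cauchy–Schwarz inequality. It involves only the given curve and the inequality already used in Step 1, and only quadratic functions are ever differentiated. The projection enters through (1) alone, so the comparison of the two dynamics in [1, Lemma 5.5] and [3] is not needed. •

## VI. Conclusions

We have proved the two point-wise convergence theorems of [1] for solvable convex programs under Slater's condition, with the penalty bound of [1] in the penalized case. Both follow from inequality (7). Testing it at a minimizer gives stability and a cluster point whose primal part is optimal. Testing it at all other points shows that the dual part is optimal too, and stability then turns this cluster point into a limit.
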